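# Distributed Testing against Dependence or Independence over a Noisy Channel: Joint Coding at Most Doubles the Error-exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer communicates over a discrete memoryless channel with a decision maker, which has samples of its own and tests a joint distribution against the product of its marginals. Either distribution may be the null hypothesis. Sreekumar and Gündüz gave a separation-based and a joint inner bound on the trade-off between the two error-exponents, and showed that the second can exceed the first. We determine how large the advantage of joint coding can be. If any code achieves a pair of positive exponents, then half of that pair is achieved by a source code for a noiseless link followed by an errors-and-erasures channel code. The constant 1/2 is the best one valid for all finite alphabets, even when the separate scheme may use unequal error protection and an arbitrary decoder. We also give examples in which separation exceeds both inner bounds of Sreekumar and Gündüz by an arbitrarily large factor. For their binary symmetric example we obtain an explicit outer bound. It is tight for fully dependent samples as the type I error-exponent tends to zero.

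## I. Introduction

In distributed hypothesis testing (DHT), part of the data reaches the decision maker only through a communication link. When the link is noisy, one can compress the data and protect the resulting bits with a channel code, or one can design the two operations together. The first approach is modular, and the second can make the error probabilities decay faster.

This paper asks how much faster. We study *testing against dependence* (TAD), where the null hypothesis is the product of the marginals of the alternative, and *testing against independence* (TAI), where the roles are reversed. The optimal trade-off between the type I and type II error-exponents is not known in general for either test. We nevertheless find the exact worst-case factor lost by separation.

### A. Background

DHT over a noiseless link goes back to Ahlswede and Csiszár [2] and Han [3], and the trade-off between the two exponents to Han and Kobayashi [4]. Wu and Watanabe [5] recently showed that Han's bound gives the Stein exponent of TAD over a noiseless link.

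For noisy channels, achievable Stein exponents were derived in [6], [7]. There, separation is optimal for the Stein exponent of TAI. Inner bounds on the full trade-off were given by Weinberger, Kochman and Wigger [8] and by Sreekumar and Gündüz [1]. The latter analyze a separate scheme (SHTCC) and a joint scheme (JHTCC), and show in a TAD example that the joint bound can be larger. That comparison concerns two particular inner bounds. It neither limits what other joint schemes can gain nor excludes better separate schemes, and [1] leaves outer bounds as an open direction.

The closest precedent for our result concerns lossless transmission of a source. Zhong, Alajaji and Campbell [10] showed that the joint error-exponent is at most twice the separate one, and that equality can hold. The underlying converse is due to Csiszár [9]. It rests on the fact that a joint code restricted to a source type class is a channel code. In DHT the receiver need not decode anything, so this argument is unavailable.

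### B. Contributions

1. When the two samples are independent under the null hypothesis, we prove a non-asymptotic decomposition (Theorem 1). Every joint code yields either a good channel code or a good source code with a comparable number of messages.
2. For TAD and TAI over every discrete memoryless channel (DMC), separation achieves half of every achievable pair of positive exponents (Theorem 2).
3. The constant 1/2 cannot be increased (Theorem 3). The examples use growing alphabets. They apply to all encoders with a random index assignment within subexponentially many message classes, and to all decoders.
4. The SHTCC and JHTCC bounds have no constant-factor guarantee, even for TAD (Proposition 1). For the binary example of [1], we give an explicit outer bound that is at most twice the Stein exponent of uncoded transmission (Theorem 4).

Several tools are borrowed. Errors-and-erasures decoding is due to Forney [11]. Playing a packing against a covering is the idea behind the maximal code lemma [12]. Modeling separation by a random index assignment follows [13], [10].

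### C. Organization

Section II defines the problem and two notions of separation. Section III states the results, Section IV proves them, and Section V concludes. Two auxiliary results are proved in the Appendix.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. We write $[M]=\{1,\dots,M\}$ and use bold letters for length-$n$ sequences. The Hamming distance is $d_H$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $D_{\rm b}(p\|p')$ is the divergence between Bernoulli distributions. The *density* of a subset of a finite set is its probability under the uniform distribution.

### B. Problem Formulation

The pair $(\mathbf U,\mathbf V)$ has law $P_{UV}^{\otimes n}$ under $H_0$ and $Q_{UV}^{\otimes n}$ under $H_1$. The observer draws $\mathbf X\sim f(\cdot|\mathbf U)$ and sends it over a DMC $\Gamma$ with output $\mathbf Y$. The decision maker declares $H_0$ if and only if $(\mathbf V,\mathbf Y)\in\mathcal A$. The type I and type II error probabilities are
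$$\alpha_n=P\big((\mathbf V,\mathbf Y)\notin\mathcal A\big),\qquad \beta_n=Q\big((\mathbf V,\mathbf Y)\in\mathcal A\big).$$

A pair $(\kappa_\alpha,\kappa_\beta)$ is achievable if some sequence of codes has $\alpha_n\le e^{-n\kappa_\alpha+o(n)}$ and $\beta_n\le e^{-n\kappa_\beta+o(n)}$. As in [1], $\bar{\mathcal R}$ is the closure of the set of achievable pairs, and $\kappa(\kappa_\alpha)=\sup\{\kappa_\beta:(\kappa_\alpha,\kappa_\beta)\in\bar{\mathcal R}\}$. TAD means $P_{UV}=Q_UQ_V$, and TAI means $Q_{UV}=P_UP_V$.

A *source code* with $M$ messages consists of a map $\phi:\mathcal U^n\to[M]$ and rejection sets $\mathcal B_1,\dots,\mathcal B_M\subseteq\mathcal V^n$. Its error probabilities over a noiseless link are
$$\alpha^{\rm s}=P\big(\mathbf V\in\mathcal B_{\phi(\mathbf U)}\big),\qquad\beta^{\rm s}=Q\big(\mathbf V\notin\mathcal B_{\phi(\mathbf U)}\big).$$

An $(M,\epsilon_0,\epsilon_1)$ *channel code* consists of codewords $\mathbf x_1,\dots,\mathbf x_M$ and possibly overlapping sets $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathcal Y^n$ such that, for every $m$,
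$$\Gamma^{\otimes n}\Big(\bigcup_{m'\ne m}\mathcal D_{m'}\,\Big|\,\mathbf x_m\Big)\le\epsilon_0,\qquad \Gamma^{\otimes n}(\mathcal D_m^c\,|\,\mathbf x_m)\le\epsilon_1 .$$
We call these two events an *intrusion* and a *miss*. Replacing each $\mathcal D_m$ by $(\bigcup_{m'\ne m}\mathcal D_{m'})^c$ gives an $(M,\epsilon_1,\epsilon_0)$ code, so the definition is symmetric.

The channel decoder outputs $m$ if $\mathbf Y$ lies in $\mathcal D_m$ and in no other set. Otherwise it declares an erasure. It outputs a wrong message with probability at most $\min\{\epsilon_0,\epsilon_1\}$, and fails to output the right one with probability at most $\epsilon_0+\epsilon_1$.

Concatenate the two codes. On an erasure, declare $H_1$ if $\epsilon_1\le\epsilon_0$, and $H_0$ otherwise. Then
$$\alpha_n\le\alpha^{\rm s}+2\epsilon_0,\qquad\beta_n\le\beta^{\rm s}+2\epsilon_1. \tag{1}$$

**Definition 1 (Separate coding).** $\mathcal R_{\rm sep}$ is the closure of the set of pairs $(a,b)$ for which there are source and channel codes, with a common number $M_n$ of messages, such that the right sides of (1) are at most $e^{-na+o(n)}$ and $e^{-nb+o(n)}$, respectively.

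This notion is narrow: the two codes share only the number of messages. For negative results we use a much broader one.

**Definition 2 (Separate encoding).** Take a finite message set partitioned into at most $L_n=e^{o(n)}$ classes, a map $\phi$ from $\mathcal U^n$ to the messages, and a codeword $\mathbf x(m)$ for each message. These objects may be random, independently of the data. Given them, let $\pi$ be a uniformly random class-preserving permutation of the messages. The observer sends $\mathbf x(\pi(\phi(\mathbf U)))$. The decision may depend arbitrarily on $(\mathbf V,\mathbf Y)$ and on all the random objects. $\mathcal R_{\rm enc}$ is the closure of the set of exponent pairs achieved by the averaged error probabilities.

Definition 2 permits special messages, list decoding and joint decoding. We have
$$\mathcal R_{\rm sep}\subseteq\mathcal R_{\rm enc}\subseteq\bar{\mathcal R}.$$
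The first inclusion holds because (1) is valid for every index assignment. The second holds because, by Markov's inequality, some realization has both error probabilities at most three times their averages. Interchanging the hypotheses interchanges the coordinates of each of these regions.

## III. Main Results

### A. Outer Bound on $\bar{\mathcal R}$ via Decomposition

**Theorem 1 (Decomposition of a joint code).** Let $P_{UV}=P_UP_V$, and let $Q_{UV}$ and $\Gamma$ be arbitrary. Suppose that some length-$n$ code has error probabilities at most $\alpha\in(0,1)$ and $\beta$, and set $J=\lceil8\log(1/\alpha)\rceil$. Let $M\in\mathbb N$ and $\epsilon_0,\epsilon_1\in(0,1)$ be such that no $(M,24\epsilon_0,4\epsilon_1)$ channel code of length $n$ exists. Then, for every $K\in\mathbb N$, there is a source code with $JK+1$ messages and
$$\alpha^{\rm s}\le\alpha+J\Big(1+\frac{16M}{K}\Big)\frac{\alpha}{\epsilon_0},\qquad\beta^{\rm s}\le\frac{\beta}{\epsilon_1}.$$

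The proof is in Section IV-A. It treats the channel outputs of the joint code as candidate descriptions of $\mathbf U$. If a typical output describes few source sequences, the joint code contains a channel code. If it describes many, a small collection of outputs forms a source code.

**Remark 1.** Take $K=M=\lceil e^{nR}\rceil$, $\epsilon_0=e^{-na}$ and $\epsilon_1=e^{-nb}$, and suppose the corresponding channel code does not exist for any large $n$. Then, for every achievable pair with $\kappa_\alpha>a$ and $\kappa_\beta>b$, the pair $(\kappa_\alpha-a,\kappa_\beta-b)$ is achievable over a noiseless link of rate $R+o(1)$. Thus a converse for the channel and a converse for the noiseless link combine into a converse for the noisy problem. This is an analogue of Csiszár's bound [9].

**Theorem 2 (Joint coding at most doubles the exponents).** Consider TAD or TAI over any DMC. If $(\kappa_\alpha,\kappa_\beta)\in\bar{\mathcal R}$ with $\kappa_\alpha,\kappa_\beta>0$, then
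$$(\kappa_\alpha/2,\ \kappa_\beta/2)\in\mathcal R_{\rm sep}.$$

The proof is in Section IV-B. The channel code is simply the largest one with the required error probabilities, so it depends on the source only through the target exponents.

**Remark 2.** The proofs of Theorems 1 and 2 use neither memorylessness nor the equality of the source and channel blocklengths.

### B. Tightness of the Factor Two

**Theorem 3.** For every $c>1/2$ there are a TAD problem and a DMC, with all probabilities positive, with the following property. Uncoded transmission achieves a pair of positive exponents $(\kappa_\alpha,\kappa_\beta)$, whereas every $(a,b)\in\mathcal R_{\rm enc}$ with $a>0$ has $b<c\kappa_\beta$.

The proof is in Section IV-C. Interchanging the hypotheses gives the corresponding statement for TAI. Hence 1/2 is the best constant in Theorem 2, under either definition of separation.

### C. Comparison with Known Inner Bounds

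Let $\kappa^\star_{\rm s}$ be the SHTCC bound of [1, Theorem 1]. Let $\kappa^\star_{\rm h}$ and $\kappa^\star_{\rm u}$ be the hybrid and uncoded bounds of [1, Theorem 2]. Unlike $\mathcal R_{\rm sep}$, these can be far from optimal.

**Proposition 1.** For every $A>0$ there are a TAD problem with binary samples, a binary-input DMC with three outputs and positive entries, and a pair $(a,b)\in\mathcal R_{\rm sep}$ with $a>0$, such that
$$b>A\max\{\kappa^\star_{\rm s}(a),\kappa^\star_{\rm h}(a),\kappa^\star_{\rm u}(a)\}.$$

The proof is in Section IV-D. We turn to the example in [1].

**Example 1.** Let $\Gamma$ be a binary symmetric channel (BSC) with crossover probability $p\in(0,1/2)$. Under $H_0$, $U$ and $V$ are independent uniform bits. Under $H_1$, they are uniform bits that differ with probability $r\in[0,1/2)$. Up to relabeling $V$, this is [1, Example 1] with $r=\min\{2q,1-2q\}$. Set
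$$s=p(1-r)+r(1-p),\qquad\tilde p=\frac12\Big(\frac{p(1-r)}{s}+\frac{pr}{1-s}\Big).$$
Sending $\mathbf X=\mathbf U$ achieves the exponent $D_{\rm b}(\tfrac12\|s)$ as $\kappa_\alpha\to0$.

**Theorem 4.** In Example 1, for every $\kappa_\alpha>0$,
$$\kappa(\kappa_\alpha)\le D_{\rm b}(\tfrac12\|s)+D_{\rm b}(p\|\tilde p)\le2D_{\rm b}(\tfrac12\|s). \tag{2}$$
If $r=0$, then
$$\lim_{\kappa_\alpha\downarrow0}\kappa(\kappa_\alpha)=\Big(\frac12-p\Big)\log\frac{1-p}{p}.$$
This limit equals the first bound in (2) and is approached by pairs in $\mathcal R_{\rm sep}$.

The proof is in Section IV-E. For $p=0.25$ and $q=0$, uncoded transmission gives $0.144$, while the optimum is $0.275$ and is approached by separation. So near $\kappa_\alpha=0$, the advantage of uncoded transmission plotted in [1, Fig. 2] disappears once the channel decoder may erase. For $p=0.25$ and $q=0.05$, the optimal limit lies between $0.087$ and $0.133$.

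## IV. Proofs

### A. Proof of Theorem 1

Let $(f,\mathcal A)$ be the given code, and let $\Lambda(\mathbf y|\mathbf u)=\sum_{\mathbf x}f(\mathbf x|\mathbf u)\Gamma^{\otimes n}(\mathbf y|\mathbf x)$. For each output define a rejection set and its *cost*:
$$\mathcal B(\mathbf y)=\{\mathbf v:(\mathbf v,\mathbf y)\notin\mathcal A\},\qquad c(\mathbf y)=P_V^{\otimes n}(\mathcal B(\mathbf y)).$$
Since $\mathbf V$ and $\mathbf Y$ are independent under $H_0$, we have $\mathbb E_P[c(\mathbf Y)]\le\alpha$.

Fix a version of $Q_{V|U}$ and put
$$\beta(\mathbf u)=\sum_{\mathbf y}\Lambda(\mathbf y|\mathbf u)\,Q_{V|U}^{\otimes n}(\mathcal B(\mathbf y)^c|\mathbf u),$$
so that $\mathbb E_Q[\beta(\mathbf U)]\le\beta$. Say that $\mathcal B\subseteq\mathcal V^n$ *serves* $\mathbf u$ if $Q_{V|U}^{\otimes n}(\mathcal B^c|\mathbf u)\le\beta(\mathbf u)/\epsilon_1$. Every superset of such a set also serves $\mathbf u$. Let
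$$\mathcal D(\mathbf u)=\{\mathbf y:\mathcal B(\mathbf y)\text{ serves }\mathbf u\}.$$
By Markov's inequality,
$$\Lambda(\mathcal D(\mathbf u)^c|\mathbf u)\le\epsilon_1\quad\text{for all }\mathbf u. \tag{3}$$

**Claim.** Let $G\subseteq\mathcal U^n$ have $P(G):=P_U^{\otimes n}(G)>0$, and let $t=\alpha/P(G)$. There are $K$ sets, each of $P_V^{\otimes n}$-probability at most $(1+16M/K)\,t/\epsilon_0$, such that the sequences in $G$ served by at least one of them have probability at least $P(G)/8$.

To prove the claim, let $\nu=P_U^{\otimes n}(\cdot|G)$, and let $\mu$ be the output law of $\Lambda$ with input $\nu$. Then $\mathbb E_\mu[c]\le t$. Define
$$\mathcal L=\{\mathbf y:c(\mathbf y)\le t/\epsilon_0\},\qquad G_0=\{\mathbf u\in G:\mu(\mathcal D(\mathbf u)\cap\mathcal L)\le\epsilon_0/M\}.$$
Markov's inequality gives $\mu(\mathcal L^c)\le\epsilon_0$.

**Packing:** Suppose that $\nu(G_0)\ge1/2$. Draw $\mathbf U_1,\dots,\mathbf U_{2M}$ independently from $\nu(\cdot|G_0)$. Give message $m$ the codeword $\mathbf X_m\sim f(\cdot|\mathbf U_m)$ and the set $\mathcal D(\mathbf U_m)$. Let $e_{0,m}$ and $e_{1,m}$ be its intrusion and miss probabilities.

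By (3), $\mathbb E[e_{1,m}]\le\epsilon_1$. The output produced by message $m$ has law at most $2\mu$ pointwise, and it is independent of the other $\mathbf U_{m'}$. Treating outputs outside and inside $\mathcal L$ separately,
$$\mathbb E[e_{0,m}]\le2\epsilon_0+(2M-1)\frac{2\epsilon_0}{M}\le6\epsilon_0 .$$
In some realization, therefore, the average over $m$ of $e_{0,m}/(6\epsilon_0)+e_{1,m}/\epsilon_1$ is at most 2. For at least $M$ messages this quantity is at most 4. Deleting messages does not increase intrusion probabilities, so we obtain an $(M,24\epsilon_0,4\epsilon_1)$ code. This contradicts the hypothesis.

**Covering:** Hence $\nu(G\setminus G_0)>1/2$. Draw $N=\lceil M/\epsilon_0\rceil\le2M/\epsilon_0$ outputs independently from $\mu$, and retain those in $\mathcal L$. Let $T$ be their total cost. Let $F$ be the $\nu$-probability of the set of $\mathbf u$ for which $\mathcal D(\mathbf u)$ contains a retained output.

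Each $\mathbf u\in G\setminus G_0$ belongs to this set with probability at least $1-(1-\epsilon_0/M)^N\ge1-e^{-1}$. Thus $\mathbb E[F]\ge1/4$. Also $\mathbb E[T]\le Nt$. Fix a realization with $F-T/(8Nt)\ge1/8$. It satisfies
$$F\ge1/8,\qquad T\le8Nt\le16Mt/\epsilon_0 .$$

**Grouping:** Put the retained outputs into groups one at a time, and close a group as soon as its cost exceeds $16Mt/(K\epsilon_0)$. At most $K-1$ groups are closed, so there are at most $K$ groups. Each retained output costs at most $t/\epsilon_0$, so each group costs at most $(1+16M/K)\,t/\epsilon_0$. The unions of the sets $\mathcal B(\mathbf y)$ over the groups prove the claim.

**Source code:** Start with $G_1=\mathcal U^n$. In round $j$, apply the claim to $G_j$ and create one message for each of the $K$ sets. Map each served sequence of $G_j$ to a set that serves it, and let $G_{j+1}$ consist of the remaining sequences. Stop after $J$ rounds, or earlier if the remainder has probability zero. The remainder then has probability at most $(7/8)^J\le\alpha$. Map it to one further message with rejection set $\mathcal V^n$.

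**Error probabilities:** By independence, round $j$ contributes at most
$$P(G_j)\Big(1+\frac{16M}K\Big)\frac{\alpha}{P(G_j)\,\epsilon_0}$$
to $\alpha^{\rm s}$. The last message contributes at most $\alpha$. Every $\mathbf u$ is served by the rejection set of its message, so $\beta^{\rm s}\le\mathbb E_Q[\beta(\mathbf U)]/\epsilon_1\le\beta/\epsilon_1$. ∎

### B. Proof of Theorem 2

By symmetry it suffices to treat TAD. Fix $0<a<\kappa_\alpha$ and $0<b<\kappa_\beta$. For all large $n$ there is a code with error probabilities at most $\alpha=e^{-na}$ and $\beta=e^{-nb}$. Put $\epsilon_0=\sqrt\alpha$ and $\epsilon_1=\sqrt\beta$, and note that $J=O(n)$.

For large $n$ we have $24\epsilon_0+4\epsilon_1<1$. In any $(M,24\epsilon_0,4\epsilon_1)$ code, the sets $\mathcal D_m\setminus\bigcup_{m'\ne m}\mathcal D_{m'}$ are then nonempty and disjoint. So there is a largest $M_n\ge1$ for which such a code exists, and Theorem 1 applies with $M=M_n+1$.

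**Size of the channel code:** The marginals agree under the two hypotheses. Hence any source code with $M'$ messages satisfies
$$1-\beta^{\rm s}=\sum_mQ\big(\phi(\mathbf U)=m,\mathbf V\in\mathcal B_m\big)\le\sum_m\sqrt{P(\phi(\mathbf U)=m)\,P(\mathbf V\in\mathcal B_m)}\le\sqrt{M'\alpha^{\rm s}}.$$
For large $n$, Theorem 1 with $K=M$ gives a source code with $JM+1$ messages, $\alpha^{\rm s}\le18J\sqrt\alpha$ and $\beta^{\rm s}\le1/2$. Therefore $JM+1\ge e^{na/2}/(72J)$. In particular, $M_n\ge2J+1$ for all large $n$.

**Matching source code:** Now take $K=\lfloor(M_n-1)/J\rfloor$. Then $K\ge(M_n-J)/J\ge M/(2J)$. Theorem 1 gives a source code with at most $M_n$ messages and
$$\alpha^{\rm s}\le34J^2\sqrt\alpha,\qquad\beta^{\rm s}\le\sqrt\beta .$$
Combined with the $(M_n,24\sqrt\alpha,4\sqrt\beta)$ channel code, this shows that $(a/2,b/2)\in\mathcal R_{\rm sep}$. Let $a\uparrow\kappa_\alpha$ and $b\uparrow\kappa_\beta$. ∎

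### C. Proof of Theorem 3

**Source and channel:** Fix an integer $k\ge3$ and let $N=k^4$. All four alphabets equal $\mathcal Z=[k]\times[k]^N$. Write $z=(z',z'')$, and call $z'$ the coarse part and $z''$ the fine part. Define the metric
$$d(z,w)=\mathbf 1\{z'\ne w'\}+\frac1Nd_H(z'',w''),$$
and extend it additively to sequences. Thus $\mathbf z'\in[k]^n$ and $\mathbf z''\in[k]^{nN}$. Let
$$\Gamma(w|z)=e^{-\lambda d(z,w)}/Z_\lambda,\qquad Q_{UV}(u,v)=\Gamma(v|u)/|\mathcal Z|,$$
and let $P_{UV}$ be uniform.

The normalizer $Z_\lambda\in[1,|\mathcal Z|]$ does not depend on $z$, and neither does the law of $d(X,Y)$ given $X=z$. Take $\lambda$ large enough that $\mathbb E[d(X,Y)]<1/k$. Then $d(\mathbf X,\mathbf Y)\le n/k$ with probability $1-o(1)$, for every input.

**Uncoded transmission:** Send $\mathbf X=\mathbf U$, and accept $H_0$ if $d(\mathbf V,\mathbf Y)\ge(2-3/k)n$. Under $H_0$ this distance is a sum of i.i.d. terms in $[0,2]$ with mean $2-2/k$. Hoeffding's inequality gives $\kappa_\alpha=1/(2k^2)$.

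Under $H_1$, the triangle inequality shows that each triple $(\mathbf u,\mathbf v,\mathbf y)$ has probability at most $|\mathcal Z|^{-n}e^{-\lambda d(\mathbf v,\mathbf y)}$. Hence we may take
$$\kappa_\beta=\lambda(2-3/k)-2\log|\mathcal Z|. \tag{4}$$

**Separate encoding:** Consider a scheme as in Definition 2, and write $\mathbf x_\pi(\mathbf u)=\mathbf x(\pi(\phi(\mathbf u)))$. We show below that under $H_0$, with probability $1-o(1)$, there is a $\tilde{\mathbf u}$ with
$$d(\tilde{\mathbf u},\mathbf V)+d(\mathbf x_\pi(\tilde{\mathbf u}),\mathbf X)\le(1+2/k)n. \tag{5}$$

Suppose this is known, and that the averaged type I error probability tends to zero. Then, with probability $1-o(1)$, the realized code admits an accepted pair $(\mathbf v,\mathbf y)$ and a $\tilde{\mathbf u}$ with
$$d(\tilde{\mathbf u},\mathbf v)+d(\mathbf x_\pi(\tilde{\mathbf u}),\mathbf y)\le(1+3/k)n.$$
Under $H_1$ this triple alone has probability at least $|\mathcal Z|^{-3n}e^{-\lambda(1+3/k)n}$. So every $(a,b)\in\mathcal R_{\rm enc}$ with $a>0$ satisfies
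$$b\le\lambda(1+3/k)+3\log|\mathcal Z|.$$
The ratio of this bound to (4) tends to $1/2$ as first $\lambda$ and then $k$ tend to infinity. This gives the theorem.

It remains to prove (5). Condition on all the random objects in Definition 2 except $\pi$. The estimates below are uniform in them.

**Concentration:** By McDiarmid's inequality [14], a function of $\ell$ independent variables that is 1-Lipschitz for $d_H$ deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/\ell}$. Let $W$ be uniform on $[k]^\ell$, and apply both tails to $d_H(W,A)$. If its mean is $m$, then $m^2+\max\{\ell/k-m,0\}^2\ge\ell^2/(2k^2)$. This gives
$$\Pr(W\in A)\,\Pr\big(d_H(W,A)>\ell/k\big)\le e^{-\ell/k^2}. \tag{6}$$

Call $A\subseteq[k]^{nN}$ *large* if its density is at least $k^{-7n}$. By (6), a fixed large set contains a point within Hamming distance $nN/k$ of $\mathbf V''$, except with probability $k^{7n}e^{-nk^2}=o(1)$.

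For a message $m$ and $\mathbf w\in[k]^n$, let $A(m,\mathbf w)=\{\mathbf u'':\phi(\mathbf w,\mathbf u'')=m\}$.

**Case 1: $A(\phi(\mathbf U),\mathbf U')$ is large.** This set is independent of $\mathbf V$. Outside an event of probability $o(1)$, it contains a point $\tilde{\mathbf u}''$ within $nN/k$ of $\mathbf V''$. The sequence $\tilde{\mathbf u}=(\mathbf U',\tilde{\mathbf u}'')$ has codeword $\mathbf X$ and satisfies $d(\tilde{\mathbf u},\mathbf V)\le n+n/k$. So (5) holds.

**Case 2: $A(\phi(\mathbf U),\mathbf U')$ is not large.** For a class $C$, let $\sigma(C,\mathbf w)$ be the total density of those sets $A(m,\mathbf w)$, $m\in C$, that are not large. Put
$$\mathcal W_C=\{\mathbf w:\sigma(C,\mathbf w)\ge k^{-n}\}.$$
For $\mathbf t\in[k]^n$, let $\theta(C,\mathbf t)$ be the fraction of $m\in C$ for which $\mathbf x(m)$ has coarse part $\mathbf t$. Let $C^*$ be the class of $\phi(\mathbf U)$. We discard four events of probability $o(1)$.

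(a) Case 2 occurs and $\mathbf U'\notin\mathcal W_{C^*}$. Summing over the classes, this has probability at most $L_nk^{-n}$.

(b) $\mathbf U'\in\mathcal W_{C^*}$ and $d_H(\mathbf V',\mathcal W_{C^*})>n/k$. By the independence of $\mathbf U'$ and $\mathbf V'$ and by (6), this has probability at most $L_ne^{-n/k^2}$.

(c) $\theta(C^*,\mathbf X')<k^{-2n}$. Given $\mathbf U$, the index $\pi(\phi(\mathbf U))$ is uniform on $C^*$. So this has probability at most $k^n\cdot k^{-2n}$.

(d) Some set $T(C,\mathbf w,\mathbf t)$ with $\mathbf w\in\mathcal W_C$ and $\theta(C,\mathbf t)\ge k^{-2n}$ is not large. Here $T(C,\mathbf w,\mathbf t)$ is the union of the non-large sets $A(m,\mathbf w)$, $m\in C$, for which $\mathbf x(\pi(m))$ has coarse part $\mathbf t$.

To bound (d), note that the density of $T(C,\mathbf w,\mathbf t)$ is a weighted sum of indicators, with weights below $k^{-7n}$. The indicators arise from sampling without replacement, so their covariances are nonpositive. The sum therefore has mean $\sigma\theta\ge k^{-3n}$ and variance at most $k^{-7n}\sigma\theta$. By Chebyshev's inequality, it is below half its mean with probability at most $4k^{-4n}$. There are at most $L_nk^{2n}$ triples $(C,\mathbf w,\mathbf t)$, so (d) has probability $o(1)$.

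Outside these events, choose $\mathbf w^*\in\mathcal W_{C^*}$ within $n/k$ of $\mathbf V'$, as a function of $(C^*,\mathbf V')$. The set $T(C^*,\mathbf w^*,\mathbf X')$ is large. It is determined by $(\mathbf U,\pi,\mathbf V')$, which is independent of $\mathbf V''$. Outside one more event of probability $o(1)$, it contains a point $\tilde{\mathbf u}''$ within $nN/k$ of $\mathbf V''$.

The sequence $\tilde{\mathbf u}=(\mathbf w^*,\tilde{\mathbf u}'')$ satisfies $d(\tilde{\mathbf u},\mathbf V)\le2n/k$. Its codeword has the same coarse part as $\mathbf X$, and so lies within distance $n$ of $\mathbf X$. This proves (5). ∎

### D. Proof of Proposition 1

Under $H_1$, let $U=V\sim\mathrm{Bernoulli}(\delta)$, and put $h=H(U)$. The channel erases its binary input with probability $1/2$ and flips it with probability $e^{-\lambda}<1/4$. By Lemma 1 in the Appendix, $\mathcal R_{\rm sep}$ contains a pair with $a>0$ and $b=\lambda/4-O(1)$. It suffices to show that, for all $a>0$, the three bounds of [1] are at most
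$$\log3+\lambda\Big(2\delta+\sqrt{2(h+\sqrt h)}\Big). \tag{7}$$
The proposition then follows by taking $\delta$ small and then $\lambda$ large.

Every output distribution of the channel has entries at least $e^{-\lambda}$. For two such distributions, Pinsker's inequality gives
$$D(\mu\|\mu')\le\sum_y\big(\mu(y)-\mu'(y)\big)\log\frac{\mu(y)}{\mu'(y)}\le\lambda\|\mu-\mu'\|_1\le\lambda\sqrt{2D(\mu'\|\mu)}. \tag{8}$$

**SHTCC bound:** For TAD, $\kappa_{\rm s}^\star$ is at most the expurgated exponent at rate zero [1, Corollary 2]. This is at most $\max_{x,x'}\big(-\log\sum_y\sqrt{\Gamma(y|x)\Gamma(y|x')}\big)\le\log2$.

**Uncoded bound:** By its definition, $\kappa_{\rm u}^\star$ is at most the maximum over $P_S$ and $P_{X|US}$ of $D(P_{SVY}\|Q_{SVY})$. By (8) and Jensen's inequality,
$$D(P_{SVY}\|Q_{SVY})=\mathbb E\big[D(P_{Y|S}\|P_{Y|SU})\big]\le\lambda\sqrt{2I(U;Y|S)}\le\lambda\sqrt{2h}.$$

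**Hybrid bound:** Each admissible choice of parameters in $\kappa^\star_{\rm h}$ induces a null distribution $P=P_SP_{UV}P_{W|US}P_{X|USW}\Gamma$. Let $Q$ be the same product with $Q_{UV}$ in place of $P_{UV}$. Put $I=I_P(W;V,Y|S)=I_P(W;Y|S)\le\log3$.

The null distribution belongs to the set $\hat{\mathcal L}_{\rm h}$ of [1]. Inserting it in the definitions of $E_{\rm b}'$ and $E_2'$ there gives two facts. First, $I(U;W|S)\le I$. Second, the value of this choice is at most $I+D(\tilde P_{SUVWY}\|Q_{SUVWY})$ for every $\tilde P$ with
$$\tilde P_{SUW}=P_{SUW},\qquad\tilde P_{SVY}=P_{SVY},\qquad I_{\tilde P}(W;V,Y|S)\le I. \tag{9}$$

To construct $\tilde P$, draw $(S,U,W,Y)$ from $P$. Independently draw $U_1\sim\mathrm{Bernoulli}(\delta)$ and $E\sim\mathrm{Bernoulli}(\tau)$. If $U=U_1=E=0$, set $\tilde Y=Y$. Otherwise draw $\tilde Y$ afresh from $P_{Y|SU}(\cdot|S,U_1)$. Let $\tilde P$ be the law of $(S,U,U,W,\tilde Y)$.

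Given $(S,U)$, the variable $\tilde Y$ has law $P_{Y|S}$, so both marginal conditions in (9) hold. Let $i=I(W;Y|U,S)$. Conditioning on $(U_1,E)$ gives
$$I_{\tilde P}(W;V,Y|S)\le I(U;W|S)+(1-\tau)i.$$
Moreover, $I(U;W|S)+i=I(W;U,Y|S)\le I+h$.

If $i>\sqrt h$, take $\tau=\sqrt h$. Then (9) holds. The output is redrawn with probability at most $2\delta+\sqrt h$, so by convexity $D(\tilde P\|Q)\le\lambda(2\delta+\sqrt h)$.

If $i\le\sqrt h$, take $\tau=1$. Again (9) holds, and by (8),
$$D(\tilde P\|Q)=\mathbb E\big[D(P_{Y|S}\|P_{Y|SUW})\big]\le\lambda\sqrt{2I(U,W;Y|S)}\le\lambda\sqrt{2(h+\sqrt h)}.$$
In both cases (7) follows. ∎

### E. Proof of Theorem 4

Data processing gives $(1-\alpha_n)\log(1/\beta_n)\le D(P_{\mathbf{VY}}\|Q_{\mathbf{VY}})+\log2$. For the first inequality in (2), it therefore suffices to prove that every encoder satisfies
$$D(P_{\mathbf{VY}}\|Q_{\mathbf{VY}})\le nD_{\rm b}(\tfrac12\|s)+nD_{\rm b}(p\|\tilde p). \tag{10}$$
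For a fixed encoder both sides are continuous in $r$, so assume $r>0$.

Use the alphabet $\{\pm1\}$. In this subsection and in Lemma 2, probability densities and the expectation $\mathbb E$ refer to the uniform distribution. Let $T_\gamma$ be the operator with kernel $T_\gamma(\mathbf y,\mathbf x)=\prod_i(1+\gamma x_iy_i)$. Put
$$\rho=1-2r,\qquad\sigma=1-2p=\tanh b_0,\qquad\theta=1-\frac{\operatorname{artanh}(\rho^2\sigma)}{b_0}\in(0,1).$$
Direct calculation gives
$$\tilde\sigma:=\tanh(\theta b_0)=\frac{(1-\rho^2)\sigma}{1-\rho^2\sigma^2}=1-2\tilde p,\qquad D_{\rm b}(\tfrac12\|s)=-\tfrac12\log(1-\rho^2\sigma^2).$$

Let $F$ be the density of $\mathbf X$, and set $g=T_\sigma F$ and $\tilde g=T_{\tilde\sigma}F$. The posterior density of $\mathbf U$ given $\mathbf Y=\mathbf y$ is
$$\mu_{\mathbf y}(\mathbf u)=\sum_{\mathbf x}f(\mathbf x|\mathbf u)\,T_\sigma(\mathbf y,\mathbf x)\big/g(\mathbf y).$$
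The likelihood ratio $Q(\mathbf v,\mathbf y)/P(\mathbf v,\mathbf y)$ equals $(T_\rho\mu_{\mathbf y})(\mathbf v)$.

Since $1+\sigma xy=e^{b_0xy}/\cosh b_0$, concavity of $t\mapsto t^\theta$ yields
$$\mathbb E[\mu_{\mathbf y}^\theta]\ge\Big(\frac{\cosh\theta b_0}{(\cosh b_0)^\theta}\Big)^n\frac{\tilde g(\mathbf y)}{g(\mathbf y)^\theta}.$$
Apply Lemma 2 to $\mu_{\mathbf y}$ and average over $\mathbf y$ with density $g$. This gives
$$D(P_{\mathbf{VY}}\|Q_{\mathbf{VY}})\le nD_{\rm b}(\tfrac12\|s)+\mathbb E[g\log g]-\frac1\theta\,\mathbb E[g\log\tilde g].$$

Let $S=T_{\sqrt{\tilde\sigma/\sigma}}$, so that $\tilde g=S^2g$. By Jensen's inequality and the symmetry of $S$,
$$\mathbb E[g\log\tilde g]\ge\mathbb E[g\,S(\log Sg)]=\mathbb E[(Sg)\log(Sg)]\ge0 .$$
We may therefore replace $1/\theta$ by 1 in the previous bound. The remaining term $\mathbb E[g\log(g/\tilde g)]$ is the divergence between the outputs of two BSCs, with crossover probabilities $p$ and $\tilde p$, for a common input. It is at most $nD_{\rm b}(p\|\tilde p)$. This proves (10).

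For the second inequality in (2), consider the binary channel that outputs 1 with probability $p(1-r)/s$ on input 1, and with probability $pr/(1-s)$ on input 0. It maps Bernoulli$(s)$ to Bernoulli$(p)$, and Bernoulli$(1/2)$ to Bernoulli$(\tilde p)$. Hence
$$D_{\rm b}(p\|\tilde p)\le D_{\rm b}(s\|\tfrac12)=\sum_{j\ge1}\frac{(\rho\sigma)^{2j}}{2j(2j-1)}\le\sum_{j\ge1}\frac{(\rho\sigma)^{2j}}{2j}=D_{\rm b}(\tfrac12\|s).$$

If $r=0$, then $s=p$ and $\tilde p=1/2$. The first bound in (2) becomes $(\frac12-p)\log\frac{1-p}p=\frac12D_{\rm b}(p\|1-p)$. By Lemma 1, separation approaches this value. ∎

## V. Conclusion

For TAD and TAI, joint coding can at most double the positive error-exponents of separate coding with erasures, and no smaller factor holds for all finite alphabets. The inner bounds of [1] can be improved by an unbounded factor, and separation alone suffices for this.

These results do not give a single-letter description of $\bar{\mathcal R}$. The decomposition relies on independence under one hypothesis, and we make no claim for pairs of dependent distributions. It also remains open to find the largest gain of joint coding over fixed small alphabets, and the exact exponent in Example 1 for $r>0$.

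## Appendix: Auxiliary Results

The channel code in the first lemma is a low-rate instance of errors-and-erasures decoding [11]. We include a proof for completeness.

**Lemma 1.** Consider TAD with $U=V$ under $H_1$ and $H(U)>0$. Let $\Gamma$ have two inputs and positive entries, with
$$D(\Gamma(\cdot|0)\|\Gamma(\cdot|1))=D(\Gamma(\cdot|1)\|\Gamma(\cdot|0))=\Delta>0.$$
For every $b\in(0,\Delta/2)$ there is an $a>0$ with $(a,b)\in\mathcal R_{\rm sep}$.

*Proof.* Choose $b'$ and $\eta<1/2$ with $b<b'<\eta\Delta$. By the Gilbert–Varshamov bound, for all small $R>0$ and large $n$ there are $M=\lceil e^{nR}\rceil$ binary words with pairwise distances at least $\eta n$. Let
$$\mathcal D_m=\big\{\mathbf y:\Gamma^{\otimes n}(\mathbf y|\mathbf x_m)\ge e^{nb'}\,\Gamma^{\otimes n}(\mathbf y|\mathbf x_{m'})\text{ for all }m'\ne m\big\}.$$
The intrusion probability is at most $Me^{-nb'}$. Given $\mathbf x_m$, each log-likelihood ratio is a sum of independent bounded terms with total mean at least $\eta\Delta n$. By Hoeffding's inequality, the miss probability is at most $Me^{-n\gamma}$, where $\gamma>0$ does not depend on $R$. By symmetry there is also an $(M,Me^{-n\gamma},Me^{-nb'})$ code. Take $R<\min\{\gamma,b'-b\}$.

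For the source code, let $\phi$ be a uniformly random map to $[M]$, and let $\mathcal B_m=\phi^{-1}(m)$. Then $\beta^{\rm s}=0$, and the mean of $\alpha^{\rm s}$ is at most $1/M+(\sum_uP_U(u)^2)^n$. Some realization therefore has exponentially small $\alpha^{\rm s}$, and (1) completes the proof. ∎

The second lemma is a variant of Borell's reverse hypercontractive inequality [15], with the usual tensorization argument. The notation is that of Section IV-E.

**Lemma 2.** Let $\varphi(b)=\frac12\log(\cosh^2b-\rho^2\sinh^2b)-\frac1\theta\log\cosh\theta b$. Every positive function $\mu$ on $\{\pm1\}^n$ satisfies
$$\mathbb E[\log T_\rho\mu]\ge\frac1\theta\log\mathbb E[\mu^\theta]+n\varphi(b_0).$$

*Proof.* For $n=1$, homogeneity and symmetry let us take $\mu(x)=e^{bx}$ with $b\ge0$. The assertion becomes $\varphi(b)\ge\varphi(b_0)$. With $\psi(b)=\operatorname{artanh}(\rho^2\tanh b)$,
$$\varphi'(b)=\tanh(b-\psi(b))-\tanh(\theta b).$$
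This has the sign of $(1-\theta)b-\psi(b)$. The function $\psi$ is concave on $[0,\infty)$, because $\psi'(b)=\rho^2(1-t^2)/(1-\rho^4t^2)$ decreases in $t=\tanh b$. Also $\psi(0)=0$ and $\psi(b_0)=(1-\theta)b_0$. Hence $\varphi$ is nonincreasing on $[0,b_0]$ and nondecreasing afterwards.

For $n>1$, let $G(v_1,\mathbf z)$ be the result of applying $T_\rho$ to the first coordinate of $\mu$. By induction,
$$\mathbb E[\log T_\rho\mu]\ge\frac1\theta\,\mathbb E_{v_1}\log\mathbb E_{\mathbf z}[G^\theta]+(n-1)\varphi(b_0).$$
By the Cauchy–Schwarz inequality and then the case $n=1$,
$$\mathbb E_{v_1}\log\mathbb E_{\mathbf z}[G^\theta]\ge\log\mathbb E_{\mathbf z}\exp\big(\theta\,\mathbb E_{v_1}\log G\big)\ge\log\mathbb E[\mu^\theta]+\theta\varphi(b_0).$$
Combining the two displays proves the lemma. ∎
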